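# Tight Online Bounds for Bandwidth Costs under Symmetric Subadditive Contracts

Claude

*Autonomous unpublished manuscript*

Abstract— **A Content Delivery Network (CDN) splits its traffic online among $n$ Internet Service Providers (ISPs) of bounded capacity, over a billing period of $M$ time buckets. Adler, Sitaraman, and Venkataramani obtained constant competitive ratios when each ISP bills for its average or its maximum traffic. We ask how large the ratio can become under contracts that share only three properties of these two: the bill is monotone, ignores the order of the buckets, and is subadditive over time. We show that the answer is $\Theta(\sqrt{\log M})$. The upper bound is deterministic, is independent of $n$, and needs no convexity, though we do not bound its running time. It comes from a connection with voting theory, in which time scales elect a committee of offline solutions. The lower bound, in which $n$ grows with $M$, holds for randomized algorithms and for bills that are norms. Next, we consider bills that are weighted sums of the sorted traffic with nonincreasing weights. With $\nu=\min\{n,\lceil\log M\rceil\}$, the optimal ratio is $\Theta(\log\nu)$ for deterministic integral routing and $\Theta(\log\log\nu)$ for divisible traffic. Finally, we extend the square-root bound to contracts with several tariff periods.**

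## I. Introduction

A CDN buys bandwidth from many ISPs, and every few minutes it decides how much traffic each will carry. The bills arrive only at the end of the month, and each depends on the whole month's traffic. The CDN thus makes each decision before it knows what the decision costs.

Adler, Sitaraman, and Venkataramani [1] showed that this ignorance is cheap when every ISP bills on an average (AVG) or a maximum (MAX) basis. The optimal competitive ratios are 2 and $e/(e-1)$, as in ski rental. An ISP can write many other contracts, however. It can offer volume discounts, price the peak in tiers, add a connection fee, or charge the larger of two formulas. All of these keep three properties of AVG and MAX:

- More traffic never lowers the bill.
- Reordering the time buckets does not change the bill.
- Billing two sets of buckets together costs no more than billing them separately.

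This paper asks what these properties alone guarantee. *If the ISPs may write any such contracts, how much can it cost the CDN not to know the future?*

### A. Prior Work

The model is from [1]. The closest general result we know is by Kesselheim, Molinaro, Patton, and Singla [2], on scheduling where each machine measures its jobs by a symmetric norm. In our terms it gives a randomized ratio of $O(\log n\log M)$ when bills are norms, capacities are absent, and each bucket goes to one ISP. It also allows job sizes that depend on the machine. Chen, Im, and Sirri [3] obtain $O(\sqrt{\log m})$ for a symmetric norm of the loads of $m$ related machines, with a lower bound of smaller exponent. Like them, we group ranks by powers of two. Their next step uses John's theorem, which is unavailable for nonconvex bills. The balance behind our square root is familiar from universal set cover [4]. Our committee lemmas adapt arguments of Cheng et al. [5] and of Jiang, Munagala, and Wang [6].

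Our results on weighted sums build on the online covering of $N$ points by intervals. Meyerson [7] introduced its parking permit case. Naor, Umboh, and Williamson [8] established the ratios $\Theta(\log N)$ for deterministic covering and $\Theta(\log\log N)$ for fractional covering. Our lower bounds use versions of the hard instances in [7], [8]. The algorithms of [8] cover each point once and discard redundant intervals, whereas we must cover points many times from a limited supply, with penalties. Our fractional update follows the multiplicative method of [9] and its treatment of bounded variables in [10].

### B. Our Contributions

Our main result is that the optimal ratio for monotone, symmetric, subadditive contracts is $\Theta(\sqrt{\log M})$ when the number of ISPs is unrestricted. In Section II we show that a few offline solutions are together as good as any other solution at all but a few time scales. In Section III we turn this into a deterministic online algorithm and prove a matching randomized lower bound.

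In Section IV we study *ordered* contracts, the weighted sums that interpolate between AVG and MAX. With enough ISPs, their optimal ratio is $\Theta(\log\log M)$ for deterministic integral routing and $\Theta(\log\log\log M)$ for divisible traffic. We also determine the dependence on $n$. In Section V we examine what happens without symmetry or subadditivity.

### C. Problem Description

*1) Network Contracts:* ISP $i$ has an integer capacity $P_i$ and a bill $f_i:[0,P_i]^M\to\mathbb R_{\ge0}$, where $M\ge2$. We call the contract *subadditive* if $f_i$ is nondecreasing, is invariant under permutations of the buckets, and satisfies
$$f_i(x+y)\le f_i(x)+f_i(y)\quad\text{whenever $x$ and $y$ have disjoint supports.}$$
Examples are monotone symmetric norms, nondecreasing functions of the peak, and nondecreasing concave functions of the average. The class is closed under sums and maxima.

A contract is *ordered* if $f_i(y)=\sum_t w_{i,t}\,y_{(t)}$, where $y_{(1)}\ge\dots\ge y_{(M)}$ is the sorted traffic and $w_{i,1}\ge\dots\ge w_{i,M}\ge0$.

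*2) The Bandwidth Cost Minimization Problem:* The contracts are known in advance. In bucket $t$ an integer demand $0\le b_t\le\sum_iP_i$ arrives. The algorithm must at once choose loads $y^i_t\in[0,P_i]$ with $\sum_iy^i_t=b_t$. Its cost is $\sum_if_i(y^i)$. Loads are integers, as in [1], unless we say that traffic is *divisible*.

An algorithm is $c$-competitive if its expected cost is at most $c\cdot C_{OPT}$ on every fixed input, where $C_{OPT}$ is the optimal offline cost. We allow no additive constant, since each instance has only finitely many inputs. The bill of a prefix is computed with zeros in the remaining buckets. Logarithms are to base 2.

## II. Offline Plans

A *plan* is an $n\times M$ integer matrix whose $i$th row has entries in $[0,P_i]$ and whose column sums are nonincreasing. Its *price* is the sum of the bills of its rows.

A column can serve any demand up to its sum, by lowering some entries. Suppose that we buy copies of plans and serve every bucket with a different column. Then our cost is at most the total price of the copies. To see this, split the buckets by copy using subadditivity, and apply symmetry and monotonicity to each part.

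Let $L=\lfloor\log M\rfloor+1$, and call $s=0,\dots,L-1$ the *scales*. The *score* $\sigma_s(z)$ of a plan $z$ is the sum of its column $2^s$. For a nonempty set $\mathcal C$ of plans, let $\sigma_s(\mathcal C)=\max_{z\in\mathcal C}\sigma_s(z)$. We say that $z$ *beats* $\mathcal C$ at $s$ if $\sigma_s(z)>\sigma_s(\mathcal C)$.

Fix a nonempty set $\mathcal P$ of plans. We regard its members as candidates and the scales as voters. The next two lemmas follow [5] and [6], and we include their proofs.

**Lemma 1:** For every set $V$ of scales and every integer $k\ge1$, there is a random nonempty $\mathcal C\subseteq\mathcal P$ of size at most $k$ that each $z\in\mathcal P$ beats at no more than $|V|/(k+1)$ scales of $V$ in expectation.

*Proof:* By the minimax theorem, it suffices to answer a known distribution of $z$. Let $\mathcal C$ consist of $k$ independent draws from it. At each scale, at most one of the $k+1$ independent draws is strictly best. By symmetry, it is $z$ with probability at most $1/(k+1)$. □

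**Lemma 2:** There is a nonempty $\mathcal C\subseteq\mathcal P$ of size at most $5\sqrt L$ that each $z\in\mathcal P$ beats at no more than $5\sqrt L$ scales.

*Proof:* Let $V$ be the set of scales not yet handled, initially all of them. Apply Lemma 1 with $k=\lfloor\sqrt{2|V|}\rfloor$ to get a random set $\mathcal D$. For $s\in V$, let $\theta_s$ be the largest number with $\Pr[\sigma_s(\mathcal D)\ge\theta_s]\ge1/2$. Then $\Pr[\sigma_s(\mathcal D)\le\theta_s]>1/2$. Hence each $z$ has $\sigma_s(z)>\theta_s$ for at most $2|V|/(k+1)\le\sqrt{2|V|}$ scales of $V$.

By averaging, some outcome of $\mathcal D$ has $\sigma_s(\mathcal D)\ge\theta_s$ for at least half of $V$. Add this outcome to $\mathcal C$, declare those scales handled, and repeat. Both the size of $\mathcal C$ and the number of scales at which any $z$ beats it are at most $\sum_{j\ge0}\sqrt{2L/2^j}<5\sqrt L$. □

## III. Optimal Online Algorithm for Subadditive Contracts

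After seeing $b_t$, algorithm $A_{Sub}$ computes the optimal cost of the first $t$ demands and rounds it up to an integer power of two, leaving zero unchanged. This value $B$ never decreases. A *phase* is a maximal stretch of buckets with the same $B$. Within a phase, $\mathcal P$ is the set of plans of price at most $B$.

For each scale $s$, the algorithm keeps a level $\lambda_s$ and a *pool* of columns whose sums are at least $\lambda_s$. At the start of a phase, it buys eight copies of every plan in the set $\mathcal C$ of Lemma 2 and sets $\lambda_s=\sigma_s(\mathcal C)$. Pool $s$ receives the columns with indices in $(2^{s-1},2^s]$ from the eight copies of a plan attaining this score. The pools are disjoint, and each has at least $2^{s+2}$ columns.

Let $u_s$ be the $2^s$th largest demand of the phase so far, including $b_t$, or zero if there are fewer demands. In bucket $t$, the algorithm does the following:

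1) It *upgrades* each scale $s$ with $u_s>\lambda_s$. That is, it buys four copies of a plan attaining $\sigma_s(\mathcal P)$, replaces pool $s$ by the first $2^s$ columns of each copy, and sets $\lambda_s=\sigma_s(\mathcal P)$.
2) It serves $b_t$ with an unused column from pool $s$, where $s$ is the largest scale with $\lambda_s\ge b_t$.

**Lemma 3:** A phase has at most $5\sqrt L$ upgrades, and step 2 is always possible.

*Proof:* By monotonicity, the demands of the whole phase can be routed at cost at most $B$. Sorting this routing gives a plan $z\in\mathcal P$ with $u_s\le\sigma_s(z)$ throughout the phase. Thus each scale is upgraded at most once, and only if $z$ beats $\mathcal C$ there. Lemma 2 gives the first claim.

After step 1 we have $u_s\le\lambda_s$ for all $s$. In particular $b_t\le\lambda_0$, so step 2 selects a pool. A demand sent to a pool $s<L-1$ exceeds the current $\lambda_{s+1}$. This level takes at most two values in the phase. Since $u_{s+1}\le\lambda_{s+1}$, fewer than $2^{s+1}$ demands exceed either value while it is in force. So pool $s$ is used fewer than $2^{s+2}$ times. Pool $L-1$ is used at most $M<2^L$ times. No pool runs out. □

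**Theorem 4:** For any number of subadditive contracts with any capacities, the deterministic algorithm $A_{Sub}$ is $240\sqrt{\lfloor\log M\rfloor+1}$-competitive.

*Proof:* A phase buys at most $8\cdot5\sqrt L+4\cdot5\sqrt L=60\sqrt L$ copies, each of price at most $B$. The values of $B$ over all phases sum to at most $4C_{OPT}$. □

**Theorem 5:** Let $M\ge4$ and $k=\lfloor\sqrt{\log_4M}\rfloor$. There are $k^k\le\sqrt M$ ISPs, whose bills are monotone symmetric norms and whose capacities never bind, for which every randomized online algorithm has ratio at least $k/6$. This holds even for divisible traffic.

*Proof:* Let $m=k^2$. For $0\le s<m$, a *burst of type $s$* consists of $4^s$ buckets of demand $2^{m-s}$. Divide the types into $k$ consecutive blocks of size $k$. For each set $S$ with one type from every block, let $b^S$ be the sequence of its bursts in increasing order, padded with zeros. It fits into $4^m\le M$ buckets.

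For each such $S$, create an ISP of capacity $2^m$ with the bill
$$f_S(y)=\max_{1\le d\le M}\frac{\mathrm{Top}_d(y)}{\mathrm{Top}_d(b^S)},$$
where $\mathrm{Top}_d$ is the sum of the $d$ largest entries. The input consists of bursts $s_1,\dots,s_k$, drawn independently and uniformly from the blocks. One ISP carries the entire input at cost 1.

Fix the algorithm's random bits, and let $z_S^j$ be its bill at ISP $S$ after burst $j$, with $z^0_S=0$. Put $\kappa_S(s)=\sum_{a\in S}2^{-|a-s|}$. Then
$$\mathrm{Top}_{4^s}(b^S)\le\sum_{a\in S}2^{m-a}\min\{4^a,4^s\}=2^{m+s}\kappa_S(s).$$
A burst of type $s$ has volume $2^{m+s}$. So ISP $S$ carries at most a fraction $z^j_S\kappa_S(s_j)$ of burst $j$. Summing over ISPs and bursts,
$$k\le\sum_S\sum_{i=1}^k(z_S^i-z_S^{i-1})\sum_{j\ge i}\kappa_S(s_j).\tag{1}$$
We have $\kappa_S(s_i)\le3$. The later types are independent of $z^i_S-z^{i-1}_S$, and
$$E\sum_{j>i}\kappa_S(s_j)\le\frac1k\sum_s\kappa_S(s)\le3.$$
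Taking expectations in (1) gives $k\le6\,E\sum_Sz^k_S$. □

## IV. Online Algorithms for Ordered Contracts

In this section all contracts are ordered. Let $\nu=\min\{n,\lceil\log M\rceil\}$ and $K=\lceil\log\nu\rceil+1$. Asymptotic bounds refer to large $\nu$. We first relate routing to covering by intervals, in both directions, and then give the algorithms.

### A. Routing and Interval Covering

An ISP with $w_{i,1}=0$ is free, so we fill it first and remove it from the instance. For the others, let $\phi_i(d)=\sum_{t\le d}w_{i,t}$. View the capacity as *layers* $h\in[0,P_i)$, and let $d_i(h)$ be the number of buckets with $y^i_t>h$. Then
$$f_i(y^i)=\int_0^{P_i}\phi_i(d_i(h))\,dh.\tag{2}$$

Let $k_i(d)=\lceil\log(\phi_i(d)/d)\rceil$. This is nonincreasing in $d$, and $k_i(1)-k_i(M)\le\lceil\log M\rceil$. For an integer $p\in[k_i(M),k_i(1))$, take the least $d$ with $k_i(d)\le p$, and let $\alpha_i(p)$ be $\phi_i(d)$ rounded up to a power of two. On this range $\alpha_i$ is nonincreasing and $\alpha_i(p)\ge\phi_i(1)>2^p$. For $p\ge k_i(1)$, put $\alpha_i(p)=0$. Considering separately $k_i(d)\le p$ and $k_i(d)>p$ gives
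$$\phi_i(d)\le\alpha_i(p)+2^pd\qquad\text{for all } d\text{ and all }p\ge k_i(M).\tag{3}$$

A *run* is a maximal interval of integers on which $\alpha_i$ has a constant positive value, called its *fee*. A run has at most $\lceil\log M\rceil$ points, and each ISP has at most one run of each fee. Hence no run meets more than $\nu$ pairwise disjoint runs of a common fee.

In the *ticket problem*, each run of ISP $i$ is on sale in $P_i$ copies, called *tickets*, each priced at the run's fee. Fractions of tickets may be bought when traffic is divisible. Let $\mathrm{cov}(p)$ be the amount of bought tickets that contain $p$. On a *request* $(p,b)$, the algorithm may buy tickets and then pays the penalty $2^p(b-\mathrm{cov}(p))^+$.

Let $\mathrm{free}(p)$ be the total capacity of the ISPs with $k_i(1)\le p$. Bucket $t$ generates the request $(p,\,b_t-\mathrm{free}(p))$ for every integer $p$. Only finitely many points lie in runs, and the other points cost every solution the same finite amount.

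**Lemma 6:** A routing of cost $C$ yields an offline ticket solution of cost at most $6C$. An online ticket algorithm yields an online routing of no greater cost. Both conversions preserve integrality.

*Proof:* For each layer of ISP $i$ that is used $d\ge1$ times, buy an amount $dh$ of every run of that ISP that meets $[k_i(d),\infty)$. These fees are distinct powers of two, each at most $2\phi_i(d)$, so they sum to at most $4\phi_i(d)$. In any bucket, the deficit at $p$ is at most the measure of the used layers with $k_i(d_i(h))>p$. A layer therefore accounts for penalties of at most $d\sum_{p<k_i(d)}2^p\le2\phi_i(d)$. Equation (2) gives the first claim.

For the second, let $c_i(p)$ be the amount bought of the run of ISP $i$ that contains $p$. Put $c_i(p)=P_i$ for $p\ge k_i(1)$ and $c_i(p)=0$ for $p<k_i(M)$. The *rent* of layer $h$ is $2^p$, for the least $p$ with $c_i(p)>h$. Rents are nondecreasing in $h$ and nonincreasing in time.

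After processing the requests of bucket $t$, route $b_t$ on the layers of lowest rent, breaking ties by ISP and then by height. The used layers of each ISP form an initial segment. The layers of rent at most $2^p$ have measure at least $\mathrm{free}(p)+\mathrm{cov}(p)$. Since $2^k=\sum_{p<k}2^p$, the total rent in bucket $t$ is at most its total penalty.

Finally, apply (3) to each layer at its final rent $2^p$. The term $2^pd$ is at most the rent that the layer accumulated. If $\alpha_i(p)>0$, then $h<c_i(p)$ shows that this fee was paid for the layer. By (2), the bills total at most the fees plus the penalties. □

A *chain* is a nested family of tickets with a common fee. It contains a point, or meets an interval, if its longest ticket does.

**Lemma 7:** Each ticket can be cut into at most two pieces, and the pieces grouped into chains, so that for each fee every point lies in at most $2K$ chains and every piece meets at most $2^{K+1}$ chains.

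*Proof:* Fix a fee. Greedy stabbing gives points $q_1<q_2<\cdots$ that hit every run of this fee and are the right ends of pairwise disjoint such runs. Any run, of any fee, contains at most $\nu$ of these points. The *pivot* of a run of the fixed fee is the point $q_j$ in it whose index is divisible by the highest power of two. It is unique because the indices are consecutive. Cut each ticket just after its pivot, and group the pieces by pivot and side.

Consider the pivots $q_j\ge p$ of the runs that contain $p$. The run of a farther pivot contains every nearer one. So their indices have distinct 2-adic valuations and lie among $\nu$ consecutive integers. At most one of them is divisible by $2^{K-1}$, so there are at most $K$. The same holds for the pivots less than $p$, which proves the first bound.

A chain that meets a piece either has its pivot inside the piece or reaches an end of the piece from outside. There are at most $2\nu+2K\le4\nu\le2^{K+1}$ such chains. □

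From now on the pieces are the tickets, each sold at the full fee. This at most doubles the offline cost. Online, we buy of each run the larger of the amounts bought of its two pieces, at no extra cost. Let $F^*$ and $\Pi^*$ be the fees and penalties of an optimal offline ticket solution, which we may assume buys everything at the start. Then
$$F^*+\Pi^*\le12\,C_{OPT}.\tag{4}$$

For the lower bounds we need a converse. Take $n$ intervals $I=[l_I,r_I]$, with costs $c_I\ge1$, whose union is $\{1,\dots,N\}$. Let $C=\sum_Ic_I$ and $Q=\lceil4n^2C\rceil$.

**Lemma 8:** There are $n$ ordered contracts of capacity 1 with $M=2nQ^N$, and an online translation of any nonempty sequence of distinct requested points into demands, with the following properties.

(a) $C_{OPT}$ is at most twice the cost of any cover of the requested points.

(b) Any online routing determines nondecreasing values $z_I\ge0$, initially zero, such that its cost is $\sum_Ic_Iz_I$ and $\sum_{I\ni p}z_I\ge1$ after request $p$. If the routing is integral, then $z_I\ge1$ for some $I\ni p$.

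*Proof:* Let $x_I$ be the average load of ISP $I$ in its $Q^{l_I}$ busiest buckets, and let $v_I$ be its total volume divided by $Q^{r_I+1}$. Its bill is $c_Ix_I+Cv_I$, which is ordered. Request $p$ becomes $nQ^p$ buckets of demand $1+|\{I:l_I>p\}|$.

Given a cover, route one unit on each ISP with $l_I>p$ and one on a member of the cover that contains $p$. An ISP outside the cover is used in at most $2nQ^{l_I-1}$ buckets, and every ISP is used in at most $2nQ^{r_I}$. The cost thus exceeds that of the cover by at most $2nC/Q+2n^2C/Q\le1$. This proves (a).

For (b), put $\Gamma=\sum_Iv_I$ and $z_I=x_I+\Gamma$. During request $p$, the ISPs with $l_I\le p$ together carry at least one unit per bucket. Over these buckets, the mean load of an ISP $I\ni p$ is at most $x_I$, and the mean loads of those with $r_I<p$ sum to at most $\Gamma$. Hence $\sum_{I\ni p}z_I\ge1$. In an integral routing, some ISP with $l_I\le p$ is full in at least $Q^p$ buckets. Then $x_I=1$ if $p\in I$, and $\Gamma\ge1$ otherwise. □

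We will use this lemma with $n<2N$ and $C\le2N^2$, so that $\log M=O(N\log N)$. We can pad an instance with ISPs of zero capacity and with empty buckets. So for given $n$ and $M$ with $\nu$ large, any $N\le\sqrt\nu$ is available.

### B. Optimal Deterministic Algorithm for Integral Routing

Split each request $(p,b)$ into unit requests $(p,j)$, for $1\le j\le b$. Each costs $2^p$ if $\mathrm{cov}(p)<j$. The *head* of a chain is its longest unsold ticket, with ties broken in a fixed order.

Algorithm $A_{Int}$ keeps one *account* for each fee, which contains coins placed at points. A ticket *holds* the coins that lie in it and belong to the account of its fee. On a unit request with $\mathrm{cov}(p)<j$, the algorithm does the following:

1) It pays $2^p$. If no head contains $p$, it stops. Otherwise, let $a$ be the least fee of a head that contains $p$.
2) For each $a'\in\{a,2a,\dots,2^Ka\}$ that is the fee of a head containing $p$, it places a coin of value $2^p$ at $p$ in account $a'$.
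3) While some head $J$ holds coins worth at least its fee, it buys a *batch* and removes the coins held by $J$. The batch consists of $J$ and, among the heads of the same fee that meet $J$, one reaching farthest left and one reaching farthest right.

We call $J$ the *core* of the batch, and the fee of $J$ the fee of the batch. A batch covers every unsold ticket of its fee that meets its core. Since a coin is worth less than the fee of its account, an unsold ticket of fee $a$ always holds less than $2a$.

**Theorem 9:** For ordered contracts with any capacities, $A_{Int}$ gives a deterministic $O(\log\nu)$-competitive integral routing.

*Proof:* Let $\Pi$ be the total paid in step 1. Each batch costs at most three times the coins it removes, so the algorithm's cost is at most $(3K+4)\Pi$. By (4), it suffices to show that $\Pi\le\Pi^*+28F^*$.

Let $O$ be the offline set of tickets, and let $a_I$ be the fee of $I\in O$. In the analysis we *give* each bought ticket to at most one member of $O$. A bought member of $O$ is always given to itself. Call $I\in O$ *exposed* at $p\in I$ if no ticket given to $I$ contains $p$. An exposed ticket is unsold.

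Suppose that the algorithm pays for $(p,j)$ and the offline solution does not. Then more tickets of $O$ than bought tickets contain $p$, so some $I\in O$ is exposed at $p$. If $a_I\le2^Ka$, label the new coin in account $a_I$ with $I$ and call it *near*. Otherwise, label the new coin in account $a$ with $I$ and call it *far*. We must bound the labeled coins by $28F^*$.

Let $\mathcal H(I)$ be the set of chains that meet $I$ and have fee at most $2^{-K-1}a_I$. By Lemma 7, their fees sum to at most $2a_I$.

A batch *touches* the coins that its tickets hold when it is bought. We apply to each batch the first of the following rules that fits, if any, and then call it *charged*.

(i) If it contains members of $O$, give each to itself and call them *finished*.

(ii) If its core meets an unfinished $I\in O$ of the same fee, give the batch to one such $I$ and call $I$ finished.

(iii) If it is the first batch to touch some far coin, give the batch to the label of one such coin.

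A finished ticket is exposed nowhere. Each $I$ accounts for at most one batch under (i) and one under (ii), each of fee $a_I$. Under (iii), the coin lies in a head $T$ of a chain in $\mathcal H(I)$. The batch touches all coins then held by $T$, and $I$ is never again exposed in $T$. Later heads of this chain lie inside $T$, so the chain plays this role for $I$ only once. The fees of the charged batches therefore sum to at most $4F^*$. A batch touches coins worth less than six times its fee, so charged batches touch at most $24F^*$.

It remains to count the coins labeled $I$ that no charged batch touches. Such a far coin is never touched at all. It is therefore held by the final head of a chain in $\mathcal H(I)$, and these heads hold at most $2a_I$ in total. Such a near coin cannot be removed while $I$ is unfinished, since the removing batch would fall under (i) or (ii). So $I$ holds all these near coins just before it is finished, or at the end if it never is. They too total at most $2a_I$. Summing over $I$ gives the remaining $4F^*$. □

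**Theorem 10:** In the worst case over ordered contracts of capacity at most 1, every deterministic online algorithm for integral routing has ratio $\Omega(\log\nu)$.

*Proof:* We apply Lemma 8 to a parking permit instance, as in [7], [8]. The points are the leaves of a complete 4-ary tree of height $H$. The intervals are its nodes, and a node of height $h$ costs $2^h$. Repeatedly request the leftmost leaf that lies in no *chosen* node, and then choose a node $I$ that contains it and has $z_I\ge1$.

Let $X_h$ be the total cost of the chosen nodes of height $h$. The algorithm pays at least $\sum_hX_h$. Let $V_h$ be the total cost of the nodes of height $h$ that contain a request. These form a cover, so $C_{OPT}\le2V_h$.

Each such node either contains a request at which a node of height at least $h$ was chosen, or has requests in all four children. With $V_{-1}=0$, this gives
$$V_h\le\sum_{j\ge h}2^{h-j}X_j+\tfrac12V_{h-1}.$$
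Summing over $h$ yields $\sum_hV_h\le4\sum_hX_h$. The ratio is thus at least $(H+1)/8$, and we may take $H=\Omega(\log\nu)$. □

### C. Optimal Algorithm for Divisible Traffic

For a chain $e$, let $a_e$ be its fee and let $m_e(p)$ be the number of its tickets that contain $p$. Algorithm $A_{Div}$ owns an amount $x_e$ of the chain, taken longest first. Thus $\mathrm{cov}(p)=\sum_e\min\{x_e,m_e(p)\}$.

During a request $(p,b)$, call $e$ *open* if $x_e<m_e(p)$, and let $a$ be the least fee of an open chain. Define
$$\delta=b-\mathrm{cov}(p),\qquad R=\delta+\sum_{e\text{ open}}x_e,\qquad\Delta_e=1+\log\frac{a_e}a,\qquad\eta_e=\frac1{8K\Delta_e^2}.$$
The algorithm runs a clock $\tau$ from 0 to $2^p$, and stops as soon as $\delta\le0$. While the clock runs, it raises every open chain at the rate
$$a_e\frac{dx_e}{d\tau}=x_e+\eta_eR.\tag{5}$$
The values $R$ and $\eta_e$ change only when a chain closes, so the process is well defined.

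**Theorem 11:** For ordered contracts with any capacities and divisible traffic, $A_{Div}$ gives a deterministic $O(\log\log\nu)$-competitive routing.

*Proof:* By Lemma 7, $\sum_{e\text{ open}}\eta_e\le\frac14\sum_{\Delta\ge1}\Delta^{-2}<\frac12$. Fees therefore accrue at a rate of at most $R-\delta+R/2$. The penalty of a request is at most $\int\delta\,d\tau$. So the total cost is at most $\frac32\int R\,d\tau$, where the integral extends over all requests.

Let $x^*_e$ be the offline amount of chain $e$, and let $\delta^*\ge0$ be the offline deficit for the current request. Since $R=b-\sum_{e\text{ not open}}m_e(p)$, we have $R\le\delta^*+\sum_{e\text{ open}}x_e^*$. Call an open chain *heavy* if $x^*_e>\eta_eR$. The other open chains contribute at most $R/2$, so
$$\frac R2\le\delta^*+\sum_{e\text{ heavy}}\min\{x^*_e,R\}.\tag{6}$$
The term $\delta^*$ integrates to at most $\Pi^*$. We now fix $e$ and integrate its term over the times when it is heavy. At these times, every open chain $f$ has $x_f\le R<x^*_e/\eta_e$.

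*Case $\Delta_e\le2K$.* Here $\eta_e\ge\eta$, where $\eta=1/(32K^3)$. By (5),
$$a_e\frac{dx_e}{d\tau}\ge x_e+\eta R\ge(x_e+\eta x^*_e)\,\frac{\min\{x^*_e,R\}}{x^*_e}.$$
These times contribute at most
$$a_ex^*_e\int_0^{x^*_e/\eta}\frac{dx}{x+\eta x^*_e}=a_ex^*_e\ln(1+\eta^{-2}).$$

*Case $\Delta_e=\Delta>2K$.* Charge the moment to an open chain $f$ of least fee, so that $a_f=2^{1-\Delta}a_e$. By (5), $R\le8Ka_f\,dx_f/d\tau$. Also $x_f<8K\Delta^2x^*_e$. The moments charged to $f$ thus contribute at most $64K^2\Delta^2a_fx^*_e$. For each $\Delta$ there are at most $2^{K+1}$ possible chains $f$, because $f$ meets the longest ticket of $e$. The total is at most
$$a_ex^*_e\cdot2^{K+1}\cdot64K^2\sum_{\Delta>2K}\Delta^22^{1-\Delta}=O(K^42^{-K})\,a_ex^*_e=O(a_ex^*_e).$$

Integrating (6) now bounds the cost by $3\Pi^*+O(\log(K+1))F^*$. The theorem follows from (4) and Lemma 6. □

**Theorem 12:** In the worst case over ordered contracts of capacity at most 1, every randomized online algorithm has ratio $\Omega(\log\log\nu)$, whether traffic is integral or divisible.

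*Proof:* We apply Lemma 8 to a truncated form of Meyerson's distribution [7]. Fix an integer $g\ge2$. Let $G\in\{1,\dots,g\}$ satisfy $\Pr[G\ge j]=2^{1-j}$ for $j\le g$, and let $\mu=E[G]<2$. Take a complete $g$-ary tree of height $H=2^{g-1}$ in which a node of height $h$ costs $\mu^h$. The root is active, and each active internal node activates its first $G$ children, using an independent copy of $G$. The active leaves are requested from left to right. Their expected number is $\mu^H$.

Condition on the requests up to and including the current one. Each ancestor of the current leaf has at most $\mu-1$ further active children in expectation. So an ancestor of height $h$ contains at most $1+(\mu-1)\sum_{j<h}\mu^j=\mu^h$ current and future requests in expectation. The same bound clearly holds for the other nodes of height $h$. Raising any $z_I$ therefore adds no more expected coverage than it costs. Every request needs coverage 1, so the expected online cost is at least $\mu^H$.

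Let $\mu^hZ_h$ be the cost of the best cover of an active subtree of height $h$ by its own nodes, and let $m_h=E[Z_h]$. Then $Z_0=1$ and $Z_h=\min\{1,\mu^{-1}\sum_{j\le G}Z_{h-1}^{(j)}\}$, with independent copies of $Z_{h-1}$. Jensen's inequality on the event $G=g$ gives
$$m_h\le m_{h-1}-2^{1-g}\left(\tfrac g2\,m_{h-1}-1\right)^+.$$
If $m_H\ge4/g$, each of the $H$ steps would lose at least $2^{1-g}$, forcing $m_H\le0$. Hence $m_H<4/g$ and $E[C_{OPT}]\le8\mu^H/g$. The ratio is at least $g/8$. Since $N=g^H$, we may take $g=\Omega(\log\log\nu)$. □

## V. Extensions

### A. Tariff Periods

An ISP may price day and night traffic differently. Suppose that the buckets are partitioned in advance into periods of sizes $M_1,\dots,M_T$. The bills remain monotone and subadditive, but need only be invariant under permutations within each period. Let $L=\sum_j(\lfloor\log M_j\rfloor+1)$.

**Theorem 13:** For such contracts there is a deterministic $240\sqrt L$-competitive algorithm. If each period consists of consecutive buckets and the number of ISPs is unrestricted, every randomized algorithm has worst-case ratio $\Omega(\sqrt L)$. In particular, with no symmetry at all the optimal ratio is $\Theta(\sqrt M)$.

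*Proof:* For the upper bound, sort the columns of a plan within each period and give each period its own scales. Apply Lemma 2 to all $L$ scales together. Run steps 1 and 2 of $A_{Sub}$ on the demands and pools of the current bucket's period. The proofs of Lemma 3 and Theorem 4 are unchanged.

For the lower bound, give period $j$ its own burst types $0\le s<\max\{1,\lfloor\log_4M_j\rfloor\}$. All of them fit into the period together. List the types in time order and keep the first $m=k^2$, with $k$ as large as possible, so that $k=\Omega(\sqrt L)$. Proceed as in Theorem 5 with
$$f_S(y)=\max_{j,d}\frac{\mathrm{Top}_d(y|_j)}{1+\mathrm{Top}_d(b^S|_j)},$$
where $|_j$ denotes restriction to period $j$. The sum defining $\kappa_S$ now runs over the types of the same period and gains a term of at most $2^{-m}$. Its values are at most 4 and sum to at most $4k$. Equation (1) then gives a ratio of at least $k/8$. □

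### B. Contracts That Are Not Subadditive

Subadditivity cannot be dropped. Let three ISPs of capacities 1, 1, and 3 each bill for their second largest load. This is the $95^{th}$ percentile contract of [1] with $M=40$. Let the first demand be 2. If the algorithm uses the large ISP, continue with the demand 3. Otherwise, continue with the demands 1, 1. In both cases the offline cost is zero and the algorithm's cost is positive. A randomized algorithm fails on one of the two inputs with probability at least $1/2$, so no finite ratio exists.

## VI. Concluding Remarks

Monotonicity, symmetry, and subadditivity alone limit the cost of not knowing the future to a factor of $O(\sqrt{\log M})$, and some contracts attain this factor. Ordered contracts reduce it exponentially.

Several questions remain. Algorithm $A_{Sub}$ searches over all plans within a budget, and it would be useful to achieve its ratio in polynomial time for convex bills. The lower bound of Theorem 5 needs a growing number of ISPs, so the ratio for an enterprise with a fixed number of subadditive contracts is open. Finally, for randomized *integral* routing under ordered contracts, our bounds place the ratio only between $\Omega(\log\log\nu)$ and $O(\log\nu)$.

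## References

[1] M. Adler, R. Sitaraman, and H. Venkataramani. Algorithms for optimizing bandwidth costs on the Internet. *IEEE HotWeb*, 2006.

[2] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. arXiv:2508.18383, 2025.

[3] Q. Chen, S. Im, and S. Sirri. Online load balancing under symmetric norms. arXiv:2612.37579, 2026.

[4] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *ACM STOC*, 2005.

[5] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM EC*, 2019.

[6] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *ACM STOC*, 2020.

[7] A. Meyerson. The parking permit problem. *IEEE FOCS*, 2005.

[8] J. Naor, S. W. Umboh, and D. P. Williamson. Tight bounds for online weighted tree augmentation. arXiv:1904.11777, 2019.

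[9] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

[10] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 39(4), 2014.
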